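# The Efficiency–Breakdown Frontier of Perspective M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perspective M-estimators obtain a regression vector and a noise scale from one convex program. We determine exactly how efficient and how resistant to outliers such a program can be. Among scale equivariant estimators that minimize a symmetric convex function of the residuals, the best asymptotic efficiency at a prescribed breakdown point is given by the projection of the Fisher score onto an explicit convex cone. This holds for general designs and symmetric noise laws, and the optimum is attained by a linear program. In the Gaussian location model, full efficiency is possible if and only if the breakdown point is at most 0.2965…, whereas the normal scores estimator reaches 0.239. Above this threshold, the optimal score derives from a function of Huber type near the origin and of Berhu type further out.

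## 1 Introduction

A robust regression method must decide which residuals are large, and this requires a noise scale, which is usually unknown. The scale can be estimated beforehand or together with the coefficients. Combettes and Müller [2] organized the second approach into a general model, perspective M-estimation, in which all unknowns come from a single convex program. Their model suggests a question which, to our knowledge, has not been asked: how efficient on clean data, and how resistant to outliers, can a program of this kind be? We study it in the homoscedastic version of their mean shift model.

**Model 1.1.** The observations are
$$y=X\bar b+o+\bar\sigma e\in\mathbb R^n,\tag{1.1}$$
where $\bar b\in\mathbb R^p$, $\bar\sigma>0$, and the outlier vector $o$ are unknown, and $p$ is fixed. The rows $x_i$ of $X$ are i.i.d., and $\Sigma=\mathsf E\,x_1x_1^\top$ is finite and invertible. The $e_i$ are i.i.d. and independent of $X$. Their density $f$ is even, positive, and absolutely continuous, with finite variance and finite Fisher information. The data are *clean* if $o=0$. The *location model* is the case $p=1$, $x_i=1$.

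Without penalty terms, the model of [2, Problem 3.1] is
$$\underset{s\in\mathbb R^N,\ b\in\mathbb R^p}{\text{minimize}}\quad\varsigma(s)+\sum_{i=1}^N\widetilde\varphi_i(\sigma_i,X_ib-y_i).\tag{1.2}$$
Here the $(X_i,y_i)$ are blocks of data, $\widetilde\varphi_i(\sigma,r)=\sigma\varphi_i(r/\sigma)$ is the perspective of a convex function, and the convex function $\varsigma$ couples the scales $s=(\sigma_i)$. Minimizing over $s$ leaves a convex function of the residual vector. For the homoscedastic estimators built on the scaled lasso, Huber, Berhu, and Vapnik functions, this function is *symmetric*, that is, invariant under permutations and sign changes of the residuals. These estimators are also scale equivariant. We consider all convex criteria with these two properties, whatever the number of scales and their coupling.

A few members of this class are well understood in the Gaussian location model [11, Sections 3.4 and 6.6]. Huber's concomitant estimator has breakdown point 0.28 at 95% efficiency, and its breakdown point tends to zero as its efficiency tends to one. Signed-rank estimators also belong to the class [8]. Among them, the Hodges–Lehmann estimator has breakdown point 0.293 and efficiency 0.955, while the normal scores estimator is fully efficient with breakdown point 0.239.

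Multistage procedures combine maximal breakdown point with high or full efficiency [6, 16], but they give up the single convex program. A sharp trade-off is known for the nonconvex class of S-estimators [10]. For separable convex losses, breakdown is analyzed in [7, 12, 14]. The most efficient separable convex loss, with no breakdown constraint, is obtained in [5] by projecting the Fisher score onto the cone of monotone functions. None of these results bounds what an arbitrary convex criterion can achieve.

Theorem 3.1 gives the exact frontier of the class. It shows that a breakdown constraint amounts to replacing the monotone cone of [5] by an explicit smaller cone. The optimal criteria are maxima of ordered weighted $\ell^1$ norms. One norm is active on clean data, and the others take over under heavy contamination. For instance, let $r^\downarrow_1\geq\dots\geq r^\downarrow_n$ be the absolute residuals, let $\omega_1\geq\dots\geq\omega_n$ be the absolute normal scores, and let $k=0.29n$. In the Gaussian location model, minimizing
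$$\sum_{i\leq k}\omega_ir_i^\downarrow+\max\Big\{\sum_{i>k}\omega_ir_i^\downarrow,\ \ 0.65\sum_{i>k}r_i^\downarrow\Big\}\tag{1.3}$$
gives a fully efficient estimator which resists 29% of outliers. No fully efficient member of the class has a breakdown point above 0.2965…, whatever the design.

## 2 Subgradients of norms that resist outliers

### 2.1 Notation and background

Let $\mathcal H=L^2(]0,1[)$, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal D\subset\mathcal H$ be the closed convex cone of nonnegative nonincreasing functions. For $r\in\mathbb R^n$, we denote by $r_1^\downarrow\geq\dots\geq r_n^\downarrow$ the moduli of its entries, and by $r^\downarrow\in\mathcal D$ the step function equal to $r_i^\downarrow$ on $](i-1)/n,i/n]$. Each $J\in\mathcal D\smallsetminus\{0\}$ defines an ordered weighted $\ell^1$ norm
$$\|r\|_J=\langle J\mid r^\downarrow\rangle=\sum_{i=1}^n\Big(\int_{(i-1)/n}^{i/n}J\Big)r_i^\downarrow .\tag{2.1}$$

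Let $Q\in\mathcal D$ and $W_v\in\mathcal D$ be the nonincreasing quantile functions of $|e_1|$ and of $|x_1^\top v|$, for $v\in\mathbb R^p$. Set $\psi_f=-f'/f$ and $S=\psi_f\circ Q$, so that $\|S\|^2$ is the Fisher information. Almost surely, in $\mathcal H$,
$$e^\downarrow\to Q,\qquad (Xv)^\downarrow\to W_v\ \text{ uniformly for }\|v\|_2\leq1,\qquad\psi_f\circ e^\downarrow\to S.\tag{2.2}$$
The first two limits express the convergence of empirical laws in the quadratic Wasserstein distance. The third follows by approximating $\psi_f$ in $L^2(f)$ by bounded continuous functions.

A norm $F$ on $\mathbb R^n$ is *absolute* if it is invariant under sign changes. If $K$ is its dual unit ball, then $\partial F(r)=\{g\in K\mid g^\top r=F(r)\}$, and $g_ir_i\geq0$ for $g\in\partial F(r)$. If $F$ is symmetric, then moreover $F(r)=\sum_ig_i^\downarrow r_i^\downarrow$, and $|r_i|>|r_j|$ implies $|g_i|\geq|g_j|$.

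We use the following terminology.

- An estimator $\hat b$ is *generated by* $F$ if it is a measurable choice of a minimizer of $b\mapsto F(y-Xb)$. The norm may depend on $n$ and on the laws of $x_1$ and $e_1$, but not on the data $(X,y)$.
- It *resists $k$ outliers* at $y$ if $\hat b(y+o)$ stays bounded as $o$ ranges over the vectors with at most $k$ nonzero entries.
- A sequence $(\hat b_n)$ *tolerates* $\varepsilon\in{]0,1[}$ if there are integers $k_n$ such that $k_n/n\to\varepsilon$ and, with probability tending to one, $\hat b_n$ resists $k_n$ outliers at the clean data.
- It has *asymptotic covariance* $\Gamma$ if $\sqrt n(\hat b_n-\bar b)\to\mathcal N(0,\Gamma)$ in law on clean data. The Cramér–Rao bound is $\bar\sigma^2\|S\|^{-2}\Sigma^{-1}$.

### 2.2 The cone of admissible scores

We first observe that it suffices to consider norms.

**Proposition 2.1.** *Let $\Psi\colon\mathbb R^n\to\mathbb R$ be convex, coercive, and invariant under sign changes. Suppose that, for every $y$, $\hat b(y)$ minimizes $\Psi(y-X\cdot)$ and $\hat b(\lambda y)=\lambda\hat b(y)$ for all $\lambda>0$. Then $\hat b$ is generated by an absolute norm, which is symmetric if $\Psi$ is.*

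*Proof.* Let $F$ be the norm with unit ball $\{\Psi\leq\Psi(0)+1\}$. If $\lambda F(y-Xb)\leq1$, then
$$\Psi\big(\lambda y-\lambda X\hat b(y)\big)\leq\Psi(\lambda y-\lambda Xb)\leq\Psi(0)+1,$$
so that $\lambda F(y-X\hat b(y))\leq1$. ∎

**Definition 2.2.** Let $\varepsilon\in{]0,1[}$, let $Q\in\mathcal D\smallsetminus\{0\}$, and let $W=(W_v)_{v\in\mathbb R^p}$ be a family in $\mathcal D$. Then $\mathcal C(\varepsilon,Q,W)$ is the set of $J\in\mathcal D$ for which there exists $\ell\geq0$ such that, for every $v\in\mathbb R^p$, some $U\in\mathcal D$ satisfies
$$U\geq\max(J,\ell)\ \text{ on }]0,\varepsilon[,\qquad U\leq\ell\ \text{ on }]\varepsilon,1[,\tag{2.3}$$
$$\int_0^\varepsilon UW_v\leq\int_\varepsilon^1UW_v,\qquad\langle U\mid Q\rangle\leq\langle J\mid Q\rangle.\tag{2.4}$$
When $Q$ and $W$ come from Model 1.1, we write $\mathcal C_\varepsilon$.

Informally, $\|\cdot\|_U$ dominates $\|\cdot\|_J$ on outlier vectors, withstands outliers in the direction $v$, and is dominated by $\|\cdot\|_J$ on clean noise. Lowering $U$ on $]0,\varepsilon[$ preserves (2.4), so we may always take $U=\max(J,\ell)$ there.

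**Lemma 2.3.** *The set $\mathcal C(\varepsilon,Q,W)$ is a closed convex cone. Moreover, suppose that $\varepsilon_n\to\varepsilon$, that $Q_n\to Q$ and $W_{n,v}\to W_v$ in $\mathcal H$ for every $v$, and that $J_n\in\mathcal C(\varepsilon_n,Q_n,W_n)$ converges weakly to $J$. Then $J\in\mathcal C(\varepsilon,Q,W)$.*

*Proof.* Conditions (2.3)–(2.4) are homogeneous linear inequalities in $(J,\ell,U)$, so the set is a convex cone. Closedness is a special case of the second claim.

Let $\ell_n$ be associated with $J_n$. Since $\ell_n\int_0^{\varepsilon_n}Q_n\leq\langle J_n\mid Q_n\rangle$, the sequence $(\ell_n)$ is bounded, and we may assume that $\ell_n\to\ell$. Fix $v$ and choose the associated $U_n$ equal to $\max(J_n,\ell_n)$ on $]0,\varepsilon_n[$. Then $(U_n)$ is bounded in $\mathcal H$ and has a weak cluster point $U\in\mathcal D$. The inequalities (2.3) pass to the weak limit on intervals at positive distance from $\varepsilon$. Those in (2.4) pass to the limit because each integral pairs a weakly convergent sequence with a strongly convergent one. ∎

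The next result converts resistance to outliers into a constraint on every subgradient. Item (i) is a form of the classical link between breakdown and exact fit [3].

**Proposition 2.4.** *Let $F$ be a norm on $\mathbb R^n$ and let $1\leq k<n$. Then the following hold:*

(i) *If an estimator generated by $F$ resists $k$ outliers at some $y$, then*
$$F(z)\leq F(z-Xb)\quad\text{for all }b\text{ and all }z\text{ with at most }k\text{ nonzero entries}.\tag{2.5}$$

(ii) *If $F$ is symmetric and satisfies (2.5), then, for every $r\neq0$ and every $g\in\partial F(r)$,*
$$g^\downarrow\in\mathcal C\big(k/n,\ r^\downarrow,\ ((Xv)^\downarrow)_{v}\big).$$

*Proof.* (i): For $\lambda>0$, we have $F(y+\lambda z-X\hat b(y+\lambda z))\leq F(y+\lambda z-\lambda Xb)$. Divide by $\lambda$ and let $\lambda\to+\infty$.

(ii): Let $K$ be the dual unit ball and let $I$ be a set of $k$ indices. By duality,
$$\min_bF(z-Xb)=\max\{u^\top z\mid u\in K,\ X^\top u=0\}.$$
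By (2.5), the projections of $K$ and of $K\cap\ker X^\top$ onto the coordinates in $I$ have the same support function. They are compact and convex, hence equal. In other words,
$$(\forall a\in K)(\exists u\in K)\quad u_I=a_I\ \text{ and }\ X^\top u=0.\tag{2.6}$$

Among the vectors $a\in K$ such that $a_i^\downarrow\geq g_i^\downarrow$ for $i\leq k$, choose one that maximizes $\sum_{i\leq k}a_i^\downarrow$. Set $\ell=a_k^\downarrow$.

Now fix $v$, and let $I$ index the $k$ entries of $Xv$ of largest modulus. Since $K$ is symmetric, we may assume that the $k$ entries of $a$ of largest modulus sit on $I$, with the same order and signs as those of $Xv$. Take $u$ as in (2.6). Then $u_i^\downarrow\geq a_i^\downarrow$ for $i\leq k$, and the maximality of $a$ forces equality. Hence $U=u^\downarrow$ satisfies (2.3) with $J=g^\downarrow$, and the moduli of $u$ off $I$ are $u_{k+1}^\downarrow,\dots,u_n^\downarrow$. From $u^\top Xv=0$ and the rearrangement inequality, we obtain
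$$\sum_{i\leq k}u_i^\downarrow(Xv)_i^\downarrow=-\sum_{i\notin I}u_i(Xv)_i\leq\sum_{i>k}u_i^\downarrow(Xv)_i^\downarrow .$$
Finally, $\sum_iu_i^\downarrow r_i^\downarrow\leq F(r)=\sum_ig_i^\downarrow r_i^\downarrow$. This proves (2.4). ∎

### 2.3 Subgradients and asymptotic covariance

In this subsection the data are clean. By a change of variables, which does not affect $\mathcal C_\varepsilon$, we assume that
$$\bar b=0,\qquad\bar\sigma=1,\qquad\Sigma=\mathrm{Id}.\tag{2.7}$$
For $h\in\mathbb R^p$, set $e^h=e+Xh/\sqrt n$. The model is locally asymptotically normal [15, Chapter 7]: the log-likelihood ratio of the law of $(X,e^h)$ to that of $(X,e)$ is
$$h^\top\Delta_n-\tfrac12\|S\|^2\|h\|_2^2+o_{\mathsf P}(1),\qquad\text{where}\quad\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\psi_f(e_i)x_i.\tag{2.8}$$
In particular, these laws are contiguous. The following fact on signed-rank estimators is classical (see [8]). We include a proof under our assumptions.

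**Lemma 2.5.** *Let $J\in\mathcal D$ satisfy $\langle J\mid S\rangle>0$. Then every sequence of estimators generated by $\|\cdot\|_J$ has asymptotic covariance $\|J\|^2\langle J\mid S\rangle^{-2}\,\mathrm{Id}$.*

*Proof.* Let $V_n(h)$ be the gradient of $h\mapsto n\|e^h\|_J$, which exists almost surely for each $h$. For an odd, smooth, compactly supported function $\chi$, set $V_n^\chi(h)=n^{-1/2}\sum_i\chi(e_i^h)x_i$. The signs of the $e_i$ are independent of their moduli, so (2.2) gives
$$\mathsf E\|V_n(0)-V_n^\chi(0)\|_2^2\to p\|J-\chi\circ Q\|^2 .$$
This limit can be made arbitrarily small by the choice of $\chi$. By contiguity, $V_n(h)-V_n^\chi(h)$ is then arbitrarily small in probability as well. On the other hand,
$$V_n^\chi(h)-V_n^\chi(0)\to\mathsf E\chi'(e_1)\,h=\langle\chi\circ Q\mid S\rangle h$$
in probability. Hence $V_n(h)=V_n(0)+\langle J\mid S\rangle h+o_{\mathsf P}(1)$, and $V_n(0)\to\mathcal N(0,\|J\|^2\mathrm{Id})$ in law. Integrating the monotone derivative along $[0,h]$ yields
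$$n\|e^h\|_J-n\|e\|_J=h^\top V_n(0)+\tfrac12\langle J\mid S\rangle\|h\|_2^2+o_{\mathsf P}(1).$$
Minimizers of convex functions with such a pointwise expansion are within $o_{\mathsf P}(1)$ of the minimizer of the quadratic [9]. ∎

Arbitrary norms need not admit such an expansion, but one inequality survives. Let $(F_n)$ be absolute norms. Let $g_n(r)$ be the element of least Euclidean norm of $\partial F_n(|r_1|,\dots,|r_n|)$, and set $\alpha_n(r)=g_n(r)/\|g_n(r)\|_2$. Let $j_n\in\mathcal H$ be the step function that lists the entries of $\sqrt n\,\alpha_n(e)$ in decreasing order of the $|e_i|$. It is a random element of the unit ball of $\mathcal H$, which is compact and metrizable in the weak topology.

**Proposition 2.6.** *Suppose that estimators $(\hat b_n)$ generated by $(F_n)$ have asymptotic covariance $\Gamma$. Let $j$ be a limit in law of a subsequence of $(j_n)$, and let $w\in\mathbb R^p$ be a unit vector. Then, almost surely,*
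$$\langle j\mid S\rangle>0\qquad\text{and}\qquad\|j\|^2\leq(w^\top\Gamma w)\,\langle j\mid S\rangle^2.\tag{2.9}$$

*Proof.* Set $Z_n=\sqrt n\,\hat b_n$ and $T_n(r)=\sum_i\alpha_{n,i}(r)\operatorname{sign}(r_i)x_i$. The vector $(Z_n+h)/\sqrt n$ minimizes $F_n(e^h-X\cdot)$, and $-T_n(e^h)$ is a positive multiple of a subgradient of this function at $0$. Therefore
$$T_n(e^h)^\top(Z_n+h)\geq0.\tag{2.10}$$

We first find the limit law of $T_n(e^h)$. Passing to a further subsequence, we may assume that $(j_n,(\alpha^\downarrow_{n,i}(e))_{i\geq1})$ converges in law to $(j,\alpha)$, with the product topology on sequences. Set
$$\theta^2=1-\sum_i\alpha_i^2\qquad\text{and}\qquad\kappa=\langle j\mid S\rangle .$$
Deleting a fixed number of the largest steps of $j_n$ does not change its weak limit. Hence $\|j\|\leq\theta$.

The vectors $\xi_i=\operatorname{sign}(e_i)x_i$ are i.i.d., centered, of covariance $\mathrm{Id}$, and independent of the moduli $|e_i|$. Both $T_n(e)$ and $\Delta_n$ are linear combinations of the $\xi_i$ whose weights depend only on these moduli. By Skorokhod's representation and (2.2), we may argue with deterministic convergent weights. Set aside the $m_n$ terms with the largest $\alpha_{n,i}$, where $m_n\to+\infty$ slowly enough. In the limit they contribute $R=\sum_i\alpha_i\xi_i$ to $T_n(e)$ and nothing to $\Delta_n$. The remaining weights tend to zero uniformly, so Lindeberg's theorem applies to them.

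Thus $(T_n(e),\Delta_n)\to(\Theta+R,\Delta)$ in law. Given $(j,\alpha)$, the pair $(\Theta,\Delta)$ is centered Gaussian and independent of $R$, with covariances $\theta^2\mathrm{Id}$ and $\|S\|^2\mathrm{Id}$ and cross-covariance $\kappa\,\mathrm{Id}$. By (2.8) and Le Cam's third lemma [15, Theorem 6.6], for $t\geq0$,
$$T_n(e^{tw})\to T^t=\Theta+R+t\kappa w\quad\text{in law}.\tag{2.11}$$

Next we compare tails. Let $M\succeq\Gamma$ be positive definite and let $0<\rho<(w^\top Mw)^{-1/2}$. The set
$$O_\rho=\{\tau\in\mathbb R^p\mid\tau^\top w+\rho\|M^{1/2}\tau\|_2<0\}$$
is an open convex cone containing $-w$. By (2.10) and the Cauchy–Schwarz inequality, $T_n(e^{tw})\in O_\rho$ implies $\|M^{-1/2}Z_n\|_2\geq\rho t$. The portmanteau theorem therefore gives
$$\mathsf P(T^t\in O_\rho)\leq\exp\big(-(\rho^2/2+o(1))t^2\big)\quad\text{as }t\to+\infty.\tag{2.12}$$

Suppose that $\mathsf P(\kappa\leq0)>0$. Given $(j,\alpha)$, the variable $w^\top T^0$ is centered with variance $1$. Hence the event $\{\kappa\leq0,\ T^0\in O_\rho\}$ has positive probability for small $\rho$. On this event $T^t\in O_\rho$ for all $t$, which contradicts (2.12). So $\kappa>0$, and in turn $\theta\geq\|j\|>0$, almost surely.

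Finally, given $(j,\alpha,R)$, the vector $T^t$ falls in a fixed ball contained in $O_\rho$ with probability $\exp(-(\kappa^2/(2\theta^2)+o(1))t^2)$. If $\mathsf P(\kappa<\rho'\theta)>0$ for some $\rho'<\rho$, then Fatou's lemma yields $\exp(\rho'^2t^2/2)\,\mathsf P(T^t\in O_\rho)\to+\infty$, again contradicting (2.12). Hence $\kappa\geq\rho\theta\geq\rho\|j\|$ almost surely. We conclude by letting $\rho\uparrow(w^\top Mw)^{-1/2}$ and $M\to\Gamma$. ∎

## 3 The frontier and examples

Define
$$J^\star=\operatorname{proj}_{\mathcal C_\varepsilon}S\qquad\text{and}\qquad\mathcal E(\varepsilon)=\frac{\|J^\star\|^2}{\|S\|^2}.\tag{3.1}$$
Since $\mathcal C_\varepsilon$ is a closed convex cone, we have $\langle J^\star\mid S\rangle=\|J^\star\|^2$, and $\langle J\mid S\rangle\leq\|J\|\,\|J^\star\|$ for every $J\in\mathcal C_\varepsilon$. Our main result states that $\mathcal E(\varepsilon)$ is the highest efficiency compatible with the breakdown point $\varepsilon$.

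**Theorem 3.1.** *Consider Model 1.1 and let $\varepsilon\in{]0,1[}$. When $J^\star\neq0$, set $\Gamma^\star=\bar\sigma^2\|J^\star\|^{-2}\Sigma^{-1}$. Then the following hold:*

(i) *Suppose that $(\hat b_n)$ is generated by symmetric norms, tolerates $\varepsilon$, and has asymptotic covariance $\Gamma$. Then $J^\star\neq0$ and $\Gamma\succeq\Gamma^\star$.*

(ii) *Suppose that $J^\star\neq0$ and let $\varepsilon'\in{]0,\varepsilon[}$. Then there exist $\gamma>0$ and $U_1,\dots,U_L\in\mathcal D$, independent of $n$, such that the estimators generated by*
$$F_n=\max\big\{\|\cdot\|_{J^\star},\|\cdot\|_{U_1},\dots,\|\cdot\|_{U_L}\big\}\tag{3.2}$$
*have asymptotic covariance $\Gamma^\star$. In addition, almost surely for $n$ large, and for every $o$ with at most $\varepsilon'n$ nonzero entries,*
$$\|\hat b_n-\bar b\|_2\leq2\bar\sigma F_n(e)/\gamma,\qquad\text{where}\quad F_n(e)\to\langle J^\star\mid Q\rangle.\tag{3.3}$$

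(iii) *Suppose that $J^\star\neq0$. Then some sequence generated by symmetric polyhedral norms tolerates $\varepsilon$ and has asymptotic covariance $\Gamma^\star$.*

*Proof.* We use the normalization (2.7).

(i): By the Borel–Cantelli lemma, there is a subsequence along which, almost surely, $\hat b_n$ eventually resists $k_n$ outliers. We may also assume that $j_n\to j$ in law. Since $F_n$ is symmetric and the $|e_i|$ are distinct, $j_n$ is a multiple of $g_n(e)^\downarrow$. By Proposition 2.4, (2.2), and Lemma 2.3, almost surely all weak cluster points of $(j_n)$ lie in the weakly closed set $\mathcal C_\varepsilon$. Hence $j\in\mathcal C_\varepsilon$ almost surely. For every unit vector $w$, Proposition 2.6 now gives
$$0<\|j\|^2\leq(w^\top\Gamma w)\langle j\mid S\rangle^2\leq(w^\top\Gamma w)\|j\|^2\|J^\star\|^2 .$$

(ii): We first construct the functions $U_l$. Let $\ell$ be associated with $J^\star$. Given a unit vector $v$, take $U$ as in Definition 2.2, equal to $\max(J^\star,\ell)$ on $]0,\varepsilon[$. Since $J^\star$ and $W_v$ are nonzero elements of $\mathcal D$, we have $\int_0^\varepsilon UW_v>0$. Since $UW_v$ is nonincreasing,
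$$\int_{\varepsilon'}^1UW_v\geq\frac{1-\varepsilon'}{1-\varepsilon}\int_\varepsilon^1UW_v .$$
Multiply $U$ on $]\varepsilon',1[$ by a constant in $](1-\varepsilon)/(1-\varepsilon'),1[$. By (2.4), the resulting function $U'\in\mathcal D$ satisfies
$$\int_0^{\varepsilon'}U'W_v<\int_{\varepsilon'}^1U'W_v\qquad\text{and}\qquad\langle U'\mid Q\rangle<\langle J^\star\mid Q\rangle.\tag{3.4}$$
The map $v\mapsto W_v$ is continuous. By compactness of the sphere, there are finitely many such functions $U_1,\dots,U_L$ and a number $\gamma>0$ such that, for each unit vector $v$, one of them satisfies the first inequality in (3.4) with margin $2\gamma$.

Next we prove (3.3). Let $k=\lfloor\varepsilon'n\rfloor$ and let $o$ be supported on a set $I$ of $k$ indices. All the $U_l$ equal $\max(J^\star,\ell)$ on $]0,\varepsilon'[$, so $F_n(o)=\|o\|_{U_l}$ for every $l$.

The norm $\|r\|_{U_l}$ is the largest scalar product of $r$ with a signed permutation of the weights in (2.1). For $r=o-Xb$, place the $k$ largest weights on $I$, aligned with $o$, and the others off $I$, aligned with $-Xb$. The $i$th largest modulus of $Xb$ off $I$ is at least $(Xb)^\downarrow_{k+i}$. Hence
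$$\|o-Xb\|_{U_l}\geq F_n(o)-\int_0^{k/n}U_l\,(Xb)^\downarrow+\int_{k/n}^1U_l\,(Xb)^\downarrow .$$
Choose $l$ according to the direction of $b$ and use (2.2). Almost surely for $n$ large, we obtain, for all such $o$ and all $b$,
$$F_n(o-Xb)\geq F_n(o)+\gamma\|b\|_2.\tag{3.5}$$
On the other hand, the triangle inequality and the optimality of $\hat b_n$ give
$$F_n(o-X\hat b_n)\leq F_n(o+e-X\hat b_n)+F_n(e)\leq F_n(o+e)+F_n(e)\leq F_n(o)+2F_n(e).$$
Together with (2.2) and (3.4), this proves (3.3).

Finally, let the data be clean and let $\tilde b_n$ minimize $\|y-X\cdot\|_{J^\star}$. By Lemma 2.5 and (2.2), $(y-X\tilde b_n)^\downarrow\to Q$ in probability. By (3.4), with probability tending to one,
$$F_n(y-X\tilde b_n)=\|y-X\tilde b_n\|_{J^\star}.\tag{3.6}$$
Since $F_n\geq\|\cdot\|_{J^\star}$, on this event every minimizer of $F_n(y-X\cdot)$ also minimizes $\|y-X\cdot\|_{J^\star}$. Lemma 2.5 and the identity $\langle J^\star\mid S\rangle=\|J^\star\|^2$ yield the covariance $\Gamma^\star$.

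(iii): Apply (ii) with $\varepsilon'=\varepsilon'_n$ increasing to $\varepsilon$ so slowly that (3.5) and (3.6) still hold with probability tending to one. ∎

In important cases, the cone is cut out of $\mathcal D$ by one linear inequality.

**Proposition 3.2.** *Let $Q$ and $W_0$ be strictly positive elements of $\mathcal D$ such that $Q/W_0$ is nonincreasing. Suppose that $W_v$ is a positive multiple of $W_0$ for every $v\neq0$. Then*
$$\mathcal C(\varepsilon,Q,W)=\left\{J\in\mathcal D\ \middle|\ \frac{\int_0^\varepsilon JW_0}{\int_\varepsilon^1W_0}\leq\frac{\int_\varepsilon^1JQ}{\int_\varepsilon^1Q}\right\}.\tag{3.7}$$

*Proof.* Let $J$ and $U$ satisfy (2.3)–(2.4) for some $v\neq0$. Then
$$\frac{\int_0^\varepsilon JW_0}{\int_\varepsilon^1W_0}\leq\frac{\int_\varepsilon^1UW_0}{\int_\varepsilon^1W_0}\leq\frac{\int_\varepsilon^1UQ}{\int_\varepsilon^1Q}\leq\frac{\int_\varepsilon^1JQ}{\int_\varepsilon^1Q}.$$
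The outer inequalities follow from (2.4), since $U\geq J$ on $]0,\varepsilon[$. The middle one is Chebyshev's inequality for the nonincreasing functions $U$ and $Q/W_0$ with weight $W_0$.

Conversely, suppose that $J$ satisfies the inequality in (3.7), and let $\ell$ be its left side. Its right side is an average of $J$ over $]\varepsilon,1[$, so $\ell\leq J$ on $]0,\varepsilon[$. The function equal to $J$ on $]0,\varepsilon[$ and to $\ell$ on $]\varepsilon,1[$ then satisfies (2.3)–(2.4). ∎

In the following examples the noise is standard Gaussian. Then $S=Q$ and $\|Q\|=1$. With $t=Q(\varepsilon)$, we have
$$\int_0^\varepsilon Q=\sqrt{2/\pi}\,\exp(-t^2/2)\qquad\text{and}\qquad\int_0^\varepsilon Q^2=\varepsilon+t\int_0^\varepsilon Q.\tag{3.8}$$

**Example 3.3 (Gaussian location).** Set
$$m=\frac1{1-\varepsilon}\int_\varepsilon^1Q\qquad\text{and}\qquad\zeta=Q\,1_{]\varepsilon,1[}-m\,1_{]0,\varepsilon[}.$$
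By Proposition 3.2, $\mathcal C_\varepsilon=\{J\in\mathcal D\mid\langle J\mid\zeta\rangle\geq0\}$. Let $\varepsilon_0=0.2965\ldots$ be the unique solution to
$$\frac{1}{1-\varepsilon}\int_0^\varepsilon Q=\frac{\int_\varepsilon^1Q^2}{\int_\varepsilon^1Q}.\tag{3.9}$$
Then the following hold:

(i) $\mathcal E(\varepsilon)=1$ if and only if $\varepsilon\leq\varepsilon_0$.

(ii) If $\varepsilon_0<\varepsilon<1/2$, then $J^\star=\psi\circ Q$, where
$$\psi(\xi)=(1+\lambda)\min(\xi,\rho_1)+\max(\xi-\rho_2,0).\tag{3.10}$$
The parameters $\lambda>0$ and $0<\rho_1<t<\rho_2$ are characterized by
$$\rho_2=(1+\lambda)\rho_1+\lambda m,\qquad\int_0^1\psi\circ Q=\int_0^1(Q+\lambda\zeta),\qquad\langle\psi\circ Q\mid\zeta\rangle=0.\tag{3.11}$$
Furthermore, $\mathcal E(\varepsilon)=(1+\lambda)\,\mathsf P(|e_1|<\rho_1)+\mathsf P(|e_1|>\rho_2)$.

(iii) $\mathcal E(1/2)=2/\pi$.

(iv) No design has a higher frontier than the location model.

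*Proof.* (i): The left side of (3.9) increases strictly from $0$ and the right side decreases strictly. At $\varepsilon=1/2$, the left side is the larger. Hence (3.9) has a unique solution, and $Q\in\mathcal C_\varepsilon$ exactly when $\varepsilon\leq\varepsilon_0$.

(ii): Slater's condition holds because $\langle1\mid\zeta\rangle=(1-2\varepsilon)m>0$. Since $Q\notin\mathcal C_\varepsilon$, the function $J^\star$ is characterized by the existence of $\lambda>0$ such that $J^\star=\operatorname{proj}_{\mathcal D}(Q+\lambda\zeta)$ and $\langle J^\star\mid\zeta\rangle=0$.

To compute this projection, take $c$ between $\max(t-\lambda m,0)$ and $(1+\lambda)t$. Let $J_c\in\mathcal D$ equal $\max(Q-\lambda m,c)$ on $]0,\varepsilon[$ and $\min((1+\lambda)Q,c)$ on $]\varepsilon,1[$. The difference $D_c=Q+\lambda\zeta-J_c$ is nonpositive on $]0,\varepsilon[$, nonnegative on $]\varepsilon,1[$, and zero wherever $J_c\neq c$.

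The integral of $D_c$ is negative at the upper end of the range of $c$ and positive at the lower end. (If the lower end is $0$, the integral there is at least $(1+\lambda)(1-\varepsilon)m-\lambda\varepsilon m$.) It therefore vanishes at some interior $c$. For this value, $\langle D_c\mid J_c\rangle=0$ and
$$(\forall J\in\mathcal D)\quad\langle D_c\mid J\rangle=\int_0^1D_c\,\big(J-J(\varepsilon)\big)\leq0 .$$
Thus $J_c=\operatorname{proj}_{\mathcal D}(Q+\lambda\zeta)$, which gives (3.10)–(3.11) with $\rho_1=c/(1+\lambda)$. Gaussian integration by parts yields $\mathcal E(\varepsilon)=\langle J^\star\mid Q\rangle=\mathsf E\,\psi'(|e_1|)$.

(iii): Here (3.7) requires the average of $J$ over $]0,1/2[$ to be at most a weighted average over $]1/2,1[$. Hence $J$ is constant and $\mathcal E(1/2)=(\mathsf E|e_1|)^2$.

(iv): For any design, let $J\neq0$, $v\neq0$, and $U$ satisfy (2.3)–(2.4). Then $W_v(\varepsilon)>0$, and the monotonicity of $W_v$ gives $\int_0^\varepsilon U\leq\int_\varepsilon^1U$. So $J$ belongs to the cone of the location model. ∎

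The score (3.10) is the derivative of $(1+\lambda)\mathsf h_{\rho_1}+d^2_{[-\rho_2,\rho_2]}/2$. The first term is a multiple of the Huber function. The second is the squared distance that appears in the Berhu function [2, Examples 2.6 and 2.7]. The optimal shape is therefore quadratic, then linear, then quadratic again, and the optimal score is unbounded for every $\varepsilon<1/2$.

For $\varepsilon<\varepsilon_0$, let $U$ equal $Q$ on $]0,\varepsilon[$ and, on $]\varepsilon,1[$, a constant strictly between the two sides of (3.9). Then (3.4) holds with $\varepsilon'=\varepsilon$, so the proof of Theorem 3.1(ii) applies to $\max\{\|\cdot\|_Q,\|\cdot\|_U\}$. At $\varepsilon=0.29$ the two sides are $0.642$ and $0.666$, which gives (1.3).

**Example 3.4 (Gaussian design).** Let $x_1\sim\mathcal N(0,\Sigma)$. Proposition 3.2 with $W_0=Q$ gives
$$\mathcal C_\varepsilon=\Big\{J\in\mathcal D\ \Big|\ \int_0^\varepsilon JQ\leq\int_\varepsilon^1JQ\Big\}.$$
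Full efficiency is possible if and only if $\int_0^\varepsilon Q^2\leq1/2$, that is, $\varepsilon\leq0.124\ldots$. The cone differs from $\{0\}$ if and only if it contains the constants, that is, $\varepsilon\leq0.239\ldots$. The latter number is the known threshold of least absolute deviations [4, 7].

**Example 3.5 (two samples).** Let $x_1$ equal $(1,0)$ or $(0,1)$, each with probability $1/2$. Then the largest fraction that can be tolerated is $1/4$, and $\mathcal E(1/4)\approx0.937$. In contrast with the location model, the maximal breakdown point costs little efficiency here.

*Proof.* For $v=(1,0)$, we have $W_v=1_{]0,1/2[}$. Conditions (2.3)–(2.4) then force $J=0$ if $\varepsilon>1/4$. If $\varepsilon=1/4$, they force $U=\ell$ on $]0,1/2[$ and $J\leq\ell$. Conversely, $U=\ell\,1_{]0,1/2[}$ satisfies the first inequality in (2.4) for every $v$. With $c=\int_0^{1/2}Q$, we obtain
$$\mathcal C_{1/4}=\{J\in\mathcal D\mid c\sup J\leq\langle J\mid Q\rangle\}.$$

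Let $\rho\approx1.228$ be the positive solution to $\mathsf P(|e_1|\leq\rho)=c\rho$, and set $J_0=\min(Q,\rho)$. Then $\langle J_0\mid Q\rangle=c\rho$, so $J_0\in\mathcal C_{1/4}$. Any $J\in\mathcal C_{1/4}$ with $\langle J\mid Q\rangle=c\rho$ satisfies $J\leq\rho$. Hence $\|J-Q\|\geq\|J_0-Q\|$, and so $\|J\|\geq\|J_0\|$. Therefore $\mathcal E(1/4)=(c\rho)^2/\|J_0\|^2$. ∎

The models of [2, Examples 3.10 and 3.11] attach a separate scale to each block of data, so their criteria are absolute but not symmetric. For Gaussian location, this freedom does not move the frontier.

**Proposition 3.6.** *In the Gaussian location model, Theorem 3.1(i) holds for all absolute norms.*

*Proof.* We use (2.7) and scale $F_n$ so that $\Phi_n=F_n(e)$ has mean $1$. The first two moments of a norm of a Gaussian vector are equivalent up to a universal constant [13, Corollary 3.2]. Hence $(\Phi_n)$ is uniformly integrable.

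Along a subsequence, $(\Phi_n,j_n)\to(\Phi,j)$ in law. Since $S=Q$, Proposition 2.6 gives $\langle j\mid Q\rangle>0$, and we can set
$$G_n=\frac{\Phi_n\,j_n}{\langle j_n\mid e^\downarrow\rangle},\qquad G=\frac{\Phi\,j}{\langle j\mid Q\rangle},\qquad\overline G=\mathsf EG .$$
By (2.9), $\|G\|\leq\sqrt\Gamma\,\Phi$. Hence $\|\overline G\|^2\leq\Gamma$ and $\langle\overline G\mid Q\rangle=1$. It suffices to show that $\overline G\in\mathcal C_\varepsilon$, since then $1\leq\sqrt\Gamma\,\|J^\star\|$.

Let $\overline F_n$ be the average of $F_n$ over all permutations of the coordinates. It is a symmetric norm, and it inherits (2.5) because $X$ is invariant under permutations. The function $G_n$ lists the entries of $ng_n(e)$ in decreasing order of the $|e_i|$. Given $e^\downarrow$, this order is uniformly distributed. Hence $\mathsf E(G_n\mid e^\downarrow)$ lists $n$ times a subgradient of $\overline F_n$ at $(e_i^\downarrow)_{i\leq n}$. By Propositions 2.4(ii) and 3.2, it is nonincreasing and satisfies (3.7) with $k_n/n$, $e^\downarrow$, and $W_0=1$.

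Consequently, $\mathsf E\langle G_n\mid\zeta_n\rangle\geq0$ for two kinds of test functions:

- $\zeta_n$ is the function $\zeta$ of Example 3.3, formed with $k_n/n$ and $e^\downarrow$ in place of $\varepsilon$ and $Q$.
- $\zeta_n=e^\downarrow(\sup I')(1_I-1_{I'})$, where $I$ and $I'$ are intervals of equal length, $I$ lies to the left of $I'$, and $\sup I'<1$.

In both cases $|\zeta_n|\leq e^\downarrow$, so $|\langle G_n\mid\zeta_n\rangle|\leq\Phi_n$. Moreover, $\zeta_n$ converges almost surely in $\mathcal H$ to its deterministic counterpart. By uniform integrability, $\langle\overline G\mid\zeta\rangle\geq0$ and $\int_I\overline G\geq\int_{I'}\overline G$. Since $\overline G\geq0$, we conclude that $\overline G\in\mathcal C_\varepsilon$. ∎

**Remark 3.7.** The other two invariances cannot be dropped.

(i) Without scale equivariance, Huber's estimator with a large fixed threshold has breakdown point $1/2$ in the location model and efficiency close to one at a given $\bar\sigma$.

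(ii) Without sign invariance, convexity says almost nothing. Let $\mu$ be a continuous, translation equivariant location estimator made of finitely many linear pieces $\mu_l$. Then $\mu$ minimizes the convex function $|\mu|+\sum_{l<l'}|\mu_l-\mu_{l'}|$ of the residuals. In regression, sign invariance simply expresses that $(x_i,y_i)$ and $(-x_i,-y_i)$ carry the same information.

## 4 Algorithm

The optimal norms are assembled from perspective functions studied in [2]. Indeed,
$$\sum_{i\leq k}r_i^\downarrow=\min_{\sigma\geq0}\ \sum_{i=1}^n\Big(\frac kn\,\sigma+\max(|r_i|-\sigma,0)\Big),\tag{4.1}$$
and the summand is the perspective of a Vapnik function [2, Example 2.8]. Each norm (2.1) is a nonnegative combination of the sums (4.1). Minimizing (3.2) is therefore a linear program, with $n$ concomitant scales.

The problem is also the instance of (1.2) with $N=1$ and $\varphi_1=F_n$. The Douglas–Rachford method of [2, Section 4] thus applies once the proximity operator of $F_n$ is available. The proximity operator of a single norm (2.1) requires a sort and an isotonic regression [1]. For two norms, which suffice in Examples 3.3–3.5, one scalar search is added.

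**Proposition 4.1.** *Let $F=\max\{\|\cdot\|_J,\|\cdot\|_U\}$, let $\gamma>0$, and let $r\in\mathbb R^n$. For $\vartheta\in[0,1]$, set*
$$z_\vartheta=\operatorname{prox}_{\gamma\|\cdot\|_{(1-\vartheta)J+\vartheta U}}r\qquad\text{and}\qquad d(\vartheta)=\|z_\vartheta\|_U-\|z_\vartheta\|_J .$$
*Then $d$ is continuous and nonincreasing. Moreover, $\operatorname{prox}_{\gamma F}r=z_\vartheta$, where $\vartheta=0$ if $d(0)\leq0$, $\vartheta=1$ if $d(1)\geq0$, and $\vartheta$ is a zero of $d$ otherwise.*

*Proof.* The point $z_\vartheta$ minimizes a strongly convex function which is affine in $\vartheta$, so it depends continuously on $\vartheta$. Adding the optimality inequalities for $\vartheta$ and $\vartheta'$ gives $(\vartheta-\vartheta')(d(\vartheta)-d(\vartheta'))\leq0$. Finally, $F\geq\|\cdot\|_{(1-\vartheta)J+\vartheta U}$, with equality at $z_\vartheta$ for the stated value of $\vartheta$. Hence $z_\vartheta$ also minimizes $\gamma F+\|\cdot-r\|_2^2/2$. ∎

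## 5 Numerical illustration

We evaluate the frontier of Example 3.3 by solving (3.9) and (3.11) numerically, and compare it with Huber's concomitant estimator. Suppose that the latter clips at $\rho$ standard deviations, and set $\beta=\mathsf E\min(e_1^2,\rho^2)$. Its breakdown point is $\beta/(\beta+\rho^2)$ [11, Section 6.6] and its efficiency is $\mathsf P(|e_1|\leq\rho)^2/\beta$. The entries below are rounded values of these asymptotic formulas, not simulation results.

| Breakdown point $\varepsilon$ | $(\lambda,\rho_1,\rho_2)$ | Optimal efficiency $\mathcal E(\varepsilon)$ | Huber's concomitant estimator |
|---|---|---|---|
| 0.2965 | $\lambda=0$ | 1 | 0.940 |
| 0.35 | (0.29, 0.78, 1.12) | 0.985 | 0.893 |
| 0.40 | (0.75, 0.55, 1.26) | 0.940 | 0.832 |
| 0.45 | (1.70, 0.35, 1.55) | 0.853 | 0.748 |
| 0.50 | median | 0.637 | 0.637 |

At 94% efficiency, Huber's concomitant estimator tolerates just under 30% of outliers, while the optimal convex program tolerates 40%. The remaining gap to 50% cannot be closed by any scale equivariant convex criterion that is invariant under sign changes.
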